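# How Fast Can Credit Travel? A Three-Quarters Law for Tabular Off-policy Evaluation under Mutual Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step methods are meant to carry reward information across a long horizon in few updates. We determine how few are possible off-policy. The setting is policy evaluation by synchronous updates of a lookup table, from a buffer of stationary trajectories in which the rarest transition appears polynomially often. Let $D$ be the horizon times the per-step $\chi^2$-divergence between the target and behavior policies (capped at one), and suppose their occupancy ratio varies by at most a factor $\kappa$. Up to logarithmic factors, the worst-case number of updates needed for small constant error is
$$\min\{D,\ \sqrt{\kappa}\,D^{3/4}\}.$$
The second term is attained, with linear convergence, by accelerated gradient descent on the loss of Off-policy Direct Advantage Estimation. In contrast, methods that update a state only from its future, such as Retrace and Tree Backup, need nearly $D$ updates even when $\kappa=4$. If only the usual one-sided concentrability is bounded, we show that the answer is $H\sqrt{\alpha}$ up to logarithmic factors, where $H$ is the horizon and $\alpha\in[32/H,1]$ bounds the advantages.

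## 1 Introduction

Two students are given the same archive of recorded games and asked to assess a strategy that nobody in the archive played. Each evening, they go through the archive and revise their notes on every position. The first judges a position only by what happened after it. The second also consults what happened before it. Since the value of a position concerns only its future, the second student seems to be wasting effort. We will see that she can finish in polynomially fewer evenings, and we will determine how many she needs.

The first student stands for the usual multi-step methods of reinforcement learning. With on-policy data, one Monte-Carlo update carries a reward across the whole horizon $H$. With off-policy data, importance weights make long backups noisy, while cutting traces makes them short (Precup et al., 2000; Munos et al., 2016; Rowland et al., 2020).

Pan & Schölkopf (2024) proposed a different approach. They decompose the return into an average, the effect of the agent's actions (skill), and the effect of random transitions (luck). Their method, Off-policy Direct Advantage Estimation (DAE), fits all three by least squares on uncut trajectories, and they proved that its loss has the correct minimizer. This leaves open whether keeping the whole trajectory makes credit travel faster, and how fast any method could be.

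We answer both questions for tabular policy evaluation, counting synchronous updates on a sufficiently large stationary buffer. With $D$ and $\kappa$ as in the abstract, our results are the following:

- With backup length $H/\sqrt D$ and a diagonal rescaling, the Off-policy DAE loss has condition number $O(\kappa D^{3/2})$. It can therefore be minimized in $\tilde O(\sqrt\kappa D^{3/4})$ updates.
- No algorithm that passes information along stored trajectories beats $\min\{D,\sqrt\kappa D^{3/4}\}$ by more than logarithmic factors in the worst case. Algorithms that look only forward need $\tilde\Omega(D)$ updates at constant $\kappa$.
- Under constant one-sided concentrability, which allows greedy target policies, the complexity at constant accuracy is $\tilde\Theta(H\sqrt\alpha)$ for advantages of size $\alpha\in[32/H,1]$. Off-policy DAE is again optimal, now with backup length $1/\alpha$.

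## 2 Background

We work in a finite Markov decision process $(\mathcal S,\mathcal A,p,r,\gamma)$ with horizon $H=1/(1-\gamma)\ge2$. Rewards are scaled so that $|r(s,a)|\le 1/H$, and hence $|V^\pi|\le1$. The task is to compute $V^\pi$ for a given target policy $\pi$. The letter $c$ denotes absolute constants that may change from line to line.

The behavior policy $\mu$ is Markov, has full support, and has a stationary distribution $d>0$. We also write $d(s,a)=d(s)\mu(a|s)$, and $d(e)=d(s,a)p(s'|s,a)$ for a transition $e=(s,a,s')$. Let $E$ be the set of possible transitions and $d_{\min}=\min_{e\in E}d(e)$. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are those of $L^2(d)$ and $L^1(d)$. The buffer holds $N$ independent $T$-step trajectories of $\mu$, started from $d$.

**Distance between policies.** Fix $\chi\in[H^{-1/2},1]$ such that either $\chi=1$ or
$$\sum_a\frac{(\pi(a|s)-\mu(a|s))^2}{\mu(a|s)}\le\chi^2\quad\text{for all }s,$$
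and put $D=\chi^2H$. The choice $D=H$ is always allowed. When $\chi<1$, $D$ bounds the KL divergence between the two trajectory distributions over one horizon.

We say that coverage is *mutual with ratio $\kappa$* if some measure $\nu$ on $\mathcal S$ satisfies
$$\gamma\,\nu P^\pi\le\nu,\qquad d(s,a)\le\nu(s)\pi(a|s)\le\kappa\, d(s,a),\tag{1}$$
where $P^\pi$ is the state transition matrix of $\pi$. The first condition holds for every multiple of a stationary distribution or discounted occupancy $d^\pi$ of $\pi$. One may therefore take $\kappa=\max(d^\pi/d)/\min(d^\pi/d)$, with extrema over state-action pairs.

**Off-policy DAE.** Skill is measured by $A^\pi=Q^\pi-V^\pi$, and luck by $B^\pi(s,a,s')=\gamma V^\pi(s')-\gamma\,\mathbb E[V^\pi(s')|s,a]$. We have absorbed a factor $\gamma$ into $B^\pi$. Let $\Theta$ be the linear space of tables $\theta=(\hat V,\hat A,\hat B)$ with
$$\sum_a\pi(a|s)\hat A(s,a)=0,\qquad\sum_{s'}p(s'|s,a)\hat B(s,a,s')=0.\tag{2}$$
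Each $\theta$ implies a reward
$$r_\theta(e)=\hat A(s,a)+\hat B(s,a,s')+\hat V(s)-\gamma\hat V(s').$$
The triple $\theta^\pi=(V^\pi,A^\pi,B^\pi)$ lies in $\Theta$ and satisfies $r_{\theta^\pi}=r$.

For a backup length $n$ and a function $\delta$ on $E$, write $S\delta=\sum_{t<n}\gamma^t\delta(e_t)$. We use $\|S\delta\|$ for its root mean square under $\mu$, and $\|S\delta\|_N$ for its root mean square over the buffer. The empirical loss of Pan & Schölkopf (2024) is
$$F(\theta)=\tfrac12\|S(r-r_\theta)\|_N^2,\qquad\theta\in\Theta .$$
It vanishes at $\theta^\pi$ on every buffer.

**Replay algorithms.** A *replay algorithm* keeps a memory cell of unlimited size at each state. Initially, the cell at $s$ knows $r(s,\cdot)$. It also knows everything that does not involve rewards: $p$, $\mu$, $\pi$, all states and actions in the buffer, and a shared random seed.

In one *round*, all cells are updated simultaneously. The new content at $s$ is an arbitrary function of its own cell and the cells of all states that share a stored trajectory with $s$. At the end, the cell at $s$ outputs $\hat V(s)$. The algorithm is *forward* if $s$ reads only states that occur at or after a visit to $s$.

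## 3 The Speed of Off-policy Replay

We first explain what a small multi-step loss says about individual transitions. We then derive the upper bound and show that it cannot be improved.

### 3.1 What a Small Loss Means

A sum of errors can be small while its terms are large. The next lemma shows that, along a Markov chain, the large part must be a potential-based shaping term.

**Lemma 1.** *Let $1\le n\le H$, let $\delta$ be any function on $E$, and put $\sigma=\|S\delta\|$. Then*
$$\delta(e)=u(s)+M(e)+\varphi(s)-\gamma\varphi(s'),$$
*where $\mathbb E_\mu[M|s]=0$ and*
$$\|u\|\le\frac\sigma n,\qquad\|M\|\le\frac{4\sigma}{\sqrt n},\qquad\|\varphi\|\le\frac{4H\sigma}n.$$

The proof is in Appendix A. Shaping shifts the value of every policy by the same $\varphi$, so it does not accumulate when we pass from $\mu$ to $\pi$. The part that can accumulate is smaller than $\sigma$ by a factor of order $\sqrt n$. This is the benefit of a long backup.

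### 3.2 The Mutually Covered Case

The three tables affect the loss on different scales, so they need different step sizes. Let $\hat d$ be the empirical distribution of the first transitions of the stored trajectories, and define
$$|\theta|^2=\|\hat V\|_{\hat d}^2+\chi^2n^2\|\hat A\|_{\hat d}^2+n\|\hat B\|_{\hat d}^2.\tag{3}$$
Let $\nabla$ be the gradient and $\Pi$ the projection onto $\Theta$, both in this norm. Starting from $z_0=\theta_0\in\Theta$, we run Nesterov's method:
$$\begin{aligned}
\bar\theta_k&=\frac{(k-1)\theta_{k-1}+2z_{k-1}}{k+1},\\
z_k&=z_{k-1}-\frac{k}{128}\,\Pi\nabla F(\bar\theta_k),\\
\theta_k&=\frac{(k-1)\theta_{k-1}+2z_k}{k+1}.
\end{aligned}\tag{4}$$
The gradient at $s$ involves only trajectories through $s$, and the projection acts on each state separately. Each iteration is therefore one round. The probabilities $\mu(a|s)$ are never used.

For a failure probability $\beta$, let $N_0=cH^2\log(2|E|/\beta)/d_{\min}$ with $c$ sufficiently large.

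**Theorem 1 (Acceleration).** *Suppose coverage is mutual with ratio $\kappa$. Let $n=\lfloor H/\sqrt D\rfloor\le T$, $N\ge N_0$ and $\varepsilon\in(0,1)$. With probability at least $1-\beta$,*
$$\frac{|\theta|^2}{c\,\kappa D^{3/2}}\le\|Sr_\theta\|_N^2\le64\,|\theta|^2\qquad\text{for all }\theta\in\Theta.\tag{5}$$
*On this event, iteration (4), started at zero and periodically restarted, achieves $\|\hat V-V^\pi\|\le\varepsilon$ in*
$$O\big(\sqrt\kappa\,D^{3/4}\log(2\kappa D/\varepsilon)\big)$$
*rounds. If $N\ge\kappa N_0/\varepsilon^2$, the same conclusions hold when $p$ in (2) is replaced by empirical transition frequencies.*

Appendix B gives the proof. It bounds the condition number by a constant times
$$\kappa\left(\frac{DH}{n}+\frac{D^2n}{H}\right).$$
The first term comes from value errors that a short backup barely detects. The second comes from the many advantage estimates that compete to explain one long residual. Balancing them gives the backup length and the exponent.

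### 3.3 The Speed Limit

The exponent $3/4$ might look like an artifact of this balance. The next theorem shows that it belongs to the problem. Put
$$\Lambda=\log\Big(\big(N\max_sd(s)+H\big)(T+1)^2\Big).$$

**Theorem 2 (Speed limit).** *There are absolute constants $c_0,D_0>0$ with the following property. For all $D_0\le D\le H$, $\kappa\ge4$ and $T\ge1$, there is a deterministic environment with five actions, and policies $\mu,\pi$ with parameters $D$ and $\kappa$, such that for every $N$:*

1. *Every replay algorithm using at most $c_0\min\{D,\sqrt\kappa D^{3/4}\}/\Lambda^2$ rounds has $\mathbb E\|\hat V-V^\pi\|_1\ge c_0$ for some reward function.*
2. *When $\kappa=4$, the same holds for every forward algorithm using at most $c_0D/\Lambda$ rounds.*

The construction is in Appendix C. To see the idea, take $D=H$ and constant $\kappa$, and picture a horizontal strip of width about $\sqrt H$. The target policy drifts along the strip and diffuses across it. It stays inside for a whole horizon and collects rewards at distance about $H$.

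The behavior policy drifts across the strip and diffuses along it. It leaves after about $\sqrt H$ steps, having moved only $H^{1/4}$ along the strip. About $H^{3/4}$ trajectories must therefore be chained together to connect a state with the rewards that determine its value.

Importance sampling over $H/D$ steps needs only $O(D\log(2/\varepsilon))$ rounds (Appendix E). Combining the three bounds gives the following.

**Corollary.** *Let $T\ge H/\sqrt D$ and $N\ge\varepsilon^{-2}N_0$, with $T$ and $N/N_0$ at most polynomial in $H$. Let $\varepsilon$ and $\beta$ be sufficiently small constants. For $D\ge D_0$ and $\kappa\ge4$, the minimax number of rounds needed to achieve $\|\hat V-V^\pi\|\le\varepsilon$ with probability $1-\beta$ is $\min\{D,\sqrt\kappa D^{3/4}\}$, up to factors polylogarithmic in $H$.*

Indeed, in the hard instance both $\log|E|$ and $\max_sd(s)/d_{\min}$ are polynomial in $H$ and $T$, so $\Lambda=O(\log H)$. Clipping outputs to $[-1,1]$ converts a guarantee in probability into one in expectation.

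### 3.4 The One-Sided Case

A greedy target policy has no mutual coverage, because it never takes some of the actions of $\mu$. For such policies we use the usual concentrability coefficient
$$C=\sum_{s,a}\frac{d^\pi(s,a)^2}{d(s,a)},$$
where $d^\pi$ is the normalized discounted occupancy of $\pi$ started from $d$. The speed is now set by how much a single action matters.

**Theorem 3 (Small advantages).**

1. *Suppose $\|A^\pi\|\le\alpha$ with $\alpha\in[1/H,1]$. Take $\chi=1$, $n=\lfloor1/\alpha\rfloor\le T$ and $N\ge N_0$. With probability at least $1-\beta$, $m$ rounds of (4) from zero, with the exact constraints (2), give*
$$\|\hat V-V^\pi\|_1\le c\sqrt C\,\frac{H\sqrt\alpha}{m}.$$
2. *For every $\alpha\in[32/H,1]$ and $T\ge1$, there is a deterministic environment, with a deterministic target policy and $C=4$, in which the following holds for every $N$. Every replay algorithm using at most $c_0H\sqrt\alpha/\Lambda$ rounds, and every forward algorithm using at most $c_0H/\Lambda$ rounds, has $\mathbb E\|\hat V-V^\pi\|_1\ge c_0$ for some reward with $|A^\pi|\le\alpha$.*

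Both parts are proved in Appendix D. Taking $\alpha=1$ shows that, for evaluation, concentrability alone permits at most a logarithmic worst-case speed-up over one-step updates.

## 4 Relationship to Other Methods

### 4.1 Forward Methods

The tabular versions of TD($\lambda$), importance sampling, Tree Backup, Retrace and uncorrected $n$-step returns are forward algorithms. They remain so with momentum, target tables, or traces chosen with full knowledge of the dynamics. Theorem 2 therefore rules out closing the gap between $D$ and $D^{3/4}$ by designing a better trace.

Off-policy DAE escapes this bound because the gradient for $\hat A(s_t,a_t)$ contains the residual of the whole segment, including the rewards before time $t$. Information can move down one trajectory and back up another. In the strip, the vertical drifts then cancel while the horizontal displacements add up.

### 4.2 Bellman Residual Minimization

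Gradient descent on the one-step Bellman error (Baird, 1995) also passes information in both directions, but it is slow. Sharifnassab & Sutton (2023) showed that its tabular condition number is $\Omega(H^2)$ in continuing tasks with few self-loops. At constant $\kappa$, Theorem 1 gives a least-squares loss with condition number $O(H^{3/2})$, using only diagonal scaling.

Inequality (5) holds on every subspace of $\Theta$. The same iteration bound thus applies to any linear architecture in $\Theta$ that contains $\theta^\pi$, with $\Pi$ the projection onto that architecture.

## 5 Related Work

**Return decomposition.** DAE is due to Pan et al. (2022). The off-policy loss studied here is due to Pan & Schölkopf (2024), who also suggested that small advantages explain the success of uncorrected returns. That suggestion motivated the parameter $\alpha$. Pan & Schölkopf (2026) analyze the asymptotic variance of DAE, which is a different question from the number of updates.

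**Multi-step learning.** The worst-case contraction guarantee for Retrace (Munos et al., 2016) corresponds to $O(H\log(1/\varepsilon))$ rounds. Rowland et al. (2020) proved a trade-off between contraction, bias and variance for a single update rule. Goyal & Grand-Clément (2023) proved lower bounds for first-order variants of value iteration, and obtained acceleration for reversible chains. Our upper bounds do not assume reversibility, and our lower bounds allow arbitrary nonlinear updates along whole trajectories.

**Techniques.** Jia et al. (2025) showed that small trajectory sums under one policy imply small sums under another, at a polynomial cost in the horizon and concentrability. Lemma 1 is a structural statement of the same kind. Its proof adapts the martingale-coboundary decomposition of Gordin (1969), in the averaged form of Wu & Woodroofe (2004), and its interpretation uses reward shaping (Ng et al., 1999). Iteration (4) and its analysis are standard (Nesterov, 2005; Tseng, 2008). Bounding rounds by the distance information must travel is a classical idea from distributed computing (Linial, 1992).

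## 6 Discussion

We determined the number of synchronous replay updates needed for tabular off-policy evaluation, at constant accuracy and up to logarithmic factors. Regression on the return decomposition is optimal when $\kappa\le\sqrt D$. Beyond that point, no replay algorithm improves on short importance-weighted backups by more than logarithmic factors in the worst case.

The results have limitations. Rounds measure sequential depth rather than total computation, and an in-place sweep through the buffer counts as many rounds. We assumed a single stationary behavior policy, and we did not optimize the buffer size or the constants. Mutual coverage is a strong condition, although Theorem 2 shows that the dependence on it is unavoidable. Whether the speed-up survives with neural networks and changing policies is open.

## Appendix A: Three Lemmas

For $1\le n\le H$ and $H\ge2$, we have $\gamma^n\ge1/4$ and $1-\gamma^n\ge n/(2H)$.

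*Proof of Lemma 1.* Let $U_k(s)=\mathbb E_\mu[\sum_{t<k}\gamma^t\delta(e_t)\mid s_0=s]$, so that $U_0=0$. For $0\le t<n$, define
$$\Delta_t(e)=\delta(e)+\gamma U_{n-t-1}(s')-U_{n-t}(s).$$
Then $\mathbb E_\mu[\Delta_t|s]=0$, and telescoping gives $S\delta=U_n(s_0)+\sum_{t<n}\gamma^t\Delta_t(e_t)$. By martingale orthogonality and stationarity,
$$\sigma^2=\|U_n\|^2+\sum_{t<n}\gamma^{2t}\|\Delta_t\|^2 .$$
Set
$$u=\frac{U_n}n,\qquad M=\frac1n\sum_{t<n}\Delta_t,\qquad\varphi=\frac1n\sum_{k<n}U_k.$$
Averaging the definition of $\Delta_t$ over $t$ gives the claimed identity. Moreover, $\|u\|\le\sigma/n$ and $\|M\|^2\le\frac1n\sum_t\|\Delta_t\|^2\le16\sigma^2/n$.

The matrix $P=P^\mu$ has norm at most one on $L^2(d)$. Since $U_k=\sum_{t<k}(\gamma P)^tU_1$, we have
$$(I-(\gamma P)^n)U_k=(I-(\gamma P)^k)U_n.$$
Hence $\|U_k\|\le2\sigma/(1-\gamma^n)\le4H\sigma/n$ for every $k$, which bounds $\varphi$. ∎

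**Lemma 2.** *Let $1\le n\le\min\{H,T\}$ and $N\ge N_0$. With probability at least $1-\beta/2$, we have $d/2\le\hat d\le2d$ and*
$$\tfrac12\|S\delta\|^2\le\|S\delta\|_N^2\le2\|S\delta\|^2\quad\text{for all }\delta.$$

*Proof.* Lemma 1 gives $\|\delta\|\le\|u\|+\|M\|+2\|\varphi\|\le13H\|S\delta\|/n$. The quadratic form $\|S\delta\|^2$ is therefore positive definite. On every trajectory,
$$(S\delta)^2\le n^2\|\delta\|^2/d_{\min}\le R\,\|S\delta\|^2,\qquad R=169H^2/d_{\min}.$$
In a basis that is orthonormal for this form, the trajectories contribute i.i.d. positive semidefinite matrices of dimension $|E|$, with mean $I$ and norm at most $R$. The matrix Chernoff inequality (Tropp, 2012) says that the spectrum of their average lies in $[1/2,2]$, except with probability at most $2|E|e^{-N/(8R)}$. The bound on $\hat d$ follows from the scalar Chernoff inequality and a union bound. ∎

**Lemma 3.** *(a) If $\chi^2n\ge1/2$, then on the event of Lemma 2, $\|Sr_\theta\|_N^2\le44|\theta|^2$ for all $\theta\in\Theta$.*

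*(b) Suppose (4) is run on a linear space that contains a zero $\theta^*$ of $F$, and on which $\|Sr_\theta\|_N^2\le64|\theta|^2$. Then $F(\theta_m)\le128|\theta_0-\theta^*|^2/m^2$.*

*Proof.* (a) Let $\bar a(s)=\mathbb E_\mu[\hat A|s]$. We have $\|\bar a\|\le\chi\|\hat A\|$. For $\chi=1$ this is Jensen's inequality. Otherwise it is Cauchy–Schwarz applied to $\bar a=\sum_a(\mu-\pi)\hat A$.

Under $\mu$, both $\hat A-\bar a$ and $\hat B$ give martingale differences, while the $\hat V$ terms telescope. Thus
$$\|Sr_\theta\|\le2\|\hat V\|+(\sqrt n+\chi n)\|\hat A\|+\sqrt n\|\hat B\|.$$
Now use $\sqrt n\le\sqrt2\chi n$, Cauchy–Schwarz, and the two factors of 2 from Lemma 2. The resulting constant is $4\,(4+(1+\sqrt2)^2+1)<44$.

(b) Put $a_k=k/128$ and $w_k=\sum_{i\le k}a_i=k(k+1)/256$. Let $l_k\le F$ be the affine tangent to $F$ at $\bar\theta_k$. The point $z_k$ minimizes
$$\Psi_k(\theta)=\tfrac12|\theta-\theta_0|^2+\sum_{i\le k}a_il_i(\theta)$$
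over the space. We show by induction that $\Psi_k(z_k)\ge w_kF(\theta_k)$. The case $k=0$ is trivial, and
$$\begin{aligned}\Psi_k(z_k)&\ge w_{k-1}l_k(\theta_{k-1})+a_kl_k(z_k)+\tfrac12|z_k-z_{k-1}|^2\\&=w_k\Big(l_k(\theta_k)+\frac{w_k}{2a_k^2}|\theta_k-\bar\theta_k|^2\Big)\ge w_kF(\theta_k),\end{aligned}$$
because $w_k/a_k^2\ge64$. Finally, $\Psi_m(z_m)\le\Psi_m(\theta^*)\le\frac12|\theta^*-\theta_0|^2$. ∎

## Appendix B: Proof of Theorem 1

We work on the event of Lemma 2. The choice of $n$ gives $H/(2\sqrt D)\le n\le H/\sqrt D$ and $\chi^2n\ge1/2$. The upper inequality in (5) is then Lemma 3(a).

**The lower inequality.** Fix $\theta\in\Theta$ and apply Lemma 1 to $\delta=r_\theta$. Let $\|\cdot\|_\nu$ be the $L^2$ norm for the measure $\nu(s)\pi(a|s)p(s'|s,a)$. By (1),
$$\|\cdot\|\le\|\cdot\|_\nu\le\sqrt\kappa\,\|\cdot\|.$$
Define
$$f=\hat V-\varphi,\qquad\bar M(s)=\mathbb E_\pi[M|s],\qquad h=u+\bar M,\qquad Z=\hat A+\hat B-(M-\bar M).$$

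We have $\|\bar M\|_\nu\le\sqrt\kappa\chi\|M\|$. For $\chi=1$ this is Jensen's inequality under $\pi$. Otherwise, $\mathbb E_\mu[M|s]=0$ and Cauchy–Schwarz give $\bar M(s)^2\le\chi^2\mathbb E_\mu[M^2|s]$. Therefore
$$\|h\|_\nu\le\sqrt\kappa\,\sigma\Big(\frac1n+\frac{4\chi}{\sqrt n}\Big)\le\frac{6\sqrt\kappa\,\chi\sigma}{\sqrt n}.$$

The identity of Lemma 1 now reads
$$f(s)+Z(e)=h(s)+\gamma f(s').$$
By (2), $\mathbb E_\pi[Z|s]=0$, so the two terms on the left are orthogonal in $\|\cdot\|_\nu$. Using $\gamma\nu P^\pi\le\nu$ on the right, we obtain
$$\|f\|_\nu^2+\|Z\|_\nu^2\le\big(\|h\|_\nu+\sqrt\gamma\,\|f\|_\nu\big)^2 .$$
Dropping $Z$ gives $\|f\|_\nu\le2H\|h\|_\nu$. Since $\max_x\{(a+\sqrt\gamma x)^2-x^2\}=Ha^2$, we also get $\|Z\|_\nu\le\sqrt H\|h\|_\nu$. Consequently,
$$\|\hat V\|\le\|f\|_\nu+\|\varphi\|\le\frac{18\sqrt\kappa\,\chi H\sigma}{\sqrt n},\qquad\|\hat A+\hat B\|\le\|Z\|_\nu+\|M\|_\nu\le10\sqrt{\frac{\kappa D}n}\,\sigma.$$

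The functions $\hat A$ and $\hat B$ are orthogonal in $L^2(d)$, and $n\le2\chi^2n^2$. Hence
$$|\theta|^2\le2\|\hat V\|^2+4\chi^2n^2\|\hat A+\hat B\|^2\le c\,\kappa\Big(\frac{DH}n+\frac{D^2n}H\Big)\sigma^2\le c\,\kappa D^{3/2}\sigma^2.$$
Since $\sigma^2\le2\|Sr_\theta\|_N^2$, this proves (5).

**Convergence.** Let $\Gamma=c\kappa D^{3/2}$ be the denominator in (5). Since $r-r_\theta=r_{\theta^\pi-\theta}$, Lemma 3(b) gives
$$|\theta_m-\theta^\pi|^2\le2\Gamma F(\theta_m)\le\frac{256\,\Gamma}{m^2}\,|\theta_0-\theta^\pi|^2.$$
Restarting every $\lceil32\sqrt\Gamma\rceil$ rounds therefore halves the distance to $\theta^\pi$ each time. Initially, $|\theta^\pi|^2\le\Gamma\|Sr\|_N^2\le\Gamma$. The bound on the number of rounds follows from $\|\hat V-V^\pi\|\le\sqrt2\,|\theta-\theta^\pi|$.

**Unknown transitions.** Let $q(s'|s,a)=\hat d(s,a,s')/\hat d(s,a)$. Put $\zeta=c_1\varepsilon/(\sqrt\kappa H)$ for a small absolute constant $c_1$. If $N\ge\kappa N_0/\varepsilon^2$, the Chernoff inequality gives $|q/p-1|\le\zeta$ on $E$ with probability at least $1-\beta/2$.

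Let $\theta$ satisfy (2) with $q$ in place of $p$. The function $b(s,a)=\sum_{s'}p\hat B=\sum_{s'}(p-q)\hat B$ has $\|b\|\le\zeta\|\hat B\|$. The triple $\theta'=(\hat V,\hat A,\hat B-b)$ lies in $\Theta$ and satisfies
$$|\theta-\theta'|\le2\zeta|\theta|,\qquad\|S(r_\theta-r_{\theta'})\|_N\le2\sqrt n\,\zeta|\theta|\le\frac{2c_1|\theta|}{\sqrt\kappa D^{3/4}}.$$
For small $c_1$, both inequalities in (5) therefore hold on the new constraint space, with a larger $c$. For the upper one, we use the gap between 44 and 64.

The new space contains the return decomposition for the kernel $q$, which is a zero of $F$. Its value function is within $H\zeta\le\varepsilon/2$ of $V^\pi$ in supremum norm. The convergence argument now applies unchanged. ∎

## Appendix C: Proof of Theorem 2

### C.1 The Environment

The construction has integer parameters $g\ge0$, $\ell\ge1$ and $W$ (a multiple of 8), and a move probability $\omega$. Put $w=2g+1$, $J=\lceil HT\rceil+2$ and $L=4\ell$.

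A state consists of a *row* $y\in\mathbb Z_{JW}$, a *phase* $z\in\{-g,\dots,g\}$, and *counters* $k_1,\dots,k_J\in\mathbb Z_L$. The rows are divided into $J$ strips of $W$ consecutive rows. The actions are:

- `stay`, which does nothing.
- `up` and `down`, which change $y$ by $\pm1$.
- `right`, which increases $z$ by one. From $z=g$ it wraps to $-g$ and increments the counter of the current strip.
- `left`, the inverse of `right`.

Both policies stay with probability $1-\omega$. Otherwise they choose a horizontal or a vertical move with equal probability, and then a direction as follows.

| | Horizontal move | Vertical move |
|---|---|---|
| $\pi$ | `right` with probability $2/3$ | fair |
| $\mu$ | toward phase 0 with probability $2/3$; fair at phase 0 | `up` with probability $2/3$ |

Every action is a bijection of the states, so the uniform distribution is stationary for $\pi$.

Under $\mu$, horizontal motion is a reversible walk in which the edge leading outward from phase $z$ has conductance $2^{-|z|}$. A stationary distribution $d$ therefore gives weight proportional to 2 to states with $z=0$, and to $3\cdot2^{-|z|}$ to the others. The time reversal of this chain is the same chain with `up` and `down` exchanged.

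All ratios $\pi(a|s)/\mu(a|s)$ lie in $[1/2,2]$, and the ratio for `stay` is one. Hence the per-step divergence is at most $\omega$, and coverage is mutual with ratio $4\cdot2^g$.

Divide $\mathbb Z_L$ into blocks of length $\ell$. Draw an independent uniform sign $\xi_{j,i}$ for each strip $j$ and block $i$. At a state in strip $j$ whose counter $k_j$ lies in block $i$, every action has reward
$$r=\frac{\psi(y)\,\xi_{j,i}}H,\qquad\psi(y)=\frac2W\min\{\bar y,W-\bar y\},\qquad\bar y=y\bmod W.$$
The *target* of such a state is the set of states in strip $j$ whose counter $k_j$ lies in block $i+2$, taken cyclically. Reaching it requires a net change of more than $\ell$ in $k_j$.

Call a state *central* if $3W/8\le\bar y\le5W/8$. Central states have $d$-mass at least $1/4$.

For Theorem 2, we choose
$$\omega=\frac D{2H},\qquad H'=1+\gamma\omega H\in[D/4,D],\qquad W=72\lceil\sqrt{H'}\rceil,\qquad\ell=\lceil H'/w\rceil,$$
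where $g$ is the largest integer with $2^g\le\min\{\kappa/4,\sqrt D\}$. The policies then have parameters $D$ and $\kappa$.

### C.2 The Target Matters

The value $V^\pi(s)$ is linear in the signs, with nonnegative coefficients. We show that, for central $s$, the coefficient of the target's sign is at least an absolute constant.

Eliminating `stay` from the Bellman equation gives
$$V^\pi(s)=\frac1{H'}\sum_{t\ge0}(1-1/H')^t\,\mathbb E_\pi[H\,r(s_t)],$$
where $t$ now counts moves. Let $x_t$ be the net number of moves to the right. Both $x_t-t/6$ and $y_t-y_0$ are martingales whose increments have variance at most $1/2$. By Kolmogorov's inequality, with probability at least $1/2$ both stay below $9\sqrt{H'}$ in absolute value for all $t\le36H'$. On this event, the walk remains in its strip with $\psi\ge1/2$.

The target contains all positions in the strip whose horizontal displacement lies in a certain run of $w\ell\in[H',2H']$ consecutive integers within $[0,6H']$. If $D_0$ is large, then on the same event the walk is in the target whenever $t/6$ lies in the middle half of that run. There are at least $H'$ such times. The coefficient is thus at least $\frac14(1-1/H')^{36H'}\ge4^{-37}$.

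### C.3 One Trajectory Carries Information a Short Way

**Lemma 4.** *Run the behavior chain, or its reversal, from any state for a fixed number of steps, at most $T$. Let $X$ be the net change of a fixed counter $k_j$, counted in $\mathbb Z$. Then*
$$\mathbb E\,e^{\lambda|X|}\le c,\qquad\text{where }\lambda=\tfrac1{200}\min\{1,\sqrt{2^g/W}\}.$$

*Proof.* By symmetry, assume the drift is upward. Condition on the times of the stays and count only moves. Lift $y$ to $\mathbb Z$ and continue the walk forever. By the choice of $J$, at most one lift of strip $j$ is within reach of the original segment.

*Vertical motion.* Put $\varrho=\frac12+\frac{\sqrt2}3$. The process $2^{-y_t/2}\varrho^{-t}$ is a martingale, and $\varrho^{12}\le2^{-1/2}$. For a stopping time $\tau$, let $R(\tau,a)$ be the last $t$ with $y_{\tau+t}\le y_\tau+a$. The maximal inequality gives
$$\Pr(R(\tau,a)\ge12a+t)\le\varrho^t.\tag{6}$$

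If the segment misses the strip, then $X=0$. Otherwise, let $t_1$ and $t_2$ be its first and last times in the strip, and put $K=t_2-t_1$. Then $K\le R(t_1,W)$.

Let $O$ be the number of times in $[t_1,t_2]$ spent outside the strip, and let $\tau$ be the first time after $t_1$ at which the walk is above it. Times below the strip are at most $t_1+R(t_1,0)$. Times in $[t_1,t_2]$ above the strip lie in $[\tau,\tau+R(\tau,0))$. So $O\le R(t_1,0)+R(\tau,0)$. By (6),
$$K\le12W+G_1,\qquad O\le G_2+G_3,$$
for nonnegative integer variables with $\Pr(G_i\ge t)\le\varrho^t$.

*Horizontal motion.* Condition on the entire vertical path, which determines $K$ and $O$. The directions of the horizontal moves are independent of it. Lift the horizontal position to $\mathbb Z$, and call the positions with phase zero *centers*.

Between successive visits to centers, the index of the center changes by i.i.d. symmetric variables $\eta_i\in\{-1,0,1\}$. The edges at a center have resistance one, and the total resistance between neighboring centers is at least $2^g$. The gambler's ruin formula gives $\Pr(\eta_i\ne0)\le2^{-g}$. Thus $\mathbb Ee^{\lambda\eta_i}\le\exp(\lambda^22^{-g})$.

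The net number of wraps during $[t_1,t_2]$ is within 2 of a partial sum of at most $K$ of the $\eta_i$. It differs from $X$ by at most $O$. Hence
$$|X|\le O+2+\max_{k\le K}\Big|\sum_{i\le k}\eta_i\Big|.$$
Lévy's maximal inequality for symmetric sums now gives
$$\mathbb E\big[e^{\lambda|X|}\mid\text{vertical path}\big]\le4\exp\big(\lambda(O+2)+\lambda^22^{-g}K\big).$$
We have $12\lambda^22^{-g}W\le1$ and $e^{3\lambda}\varrho\le e^{0.015}\varrho<1$. Hölder's inequality applied to $G_1,G_2,G_3$ completes the proof. ∎

### C.4 All Replay Algorithms

Fix a central state $s$ in strip $j$. A *chain* from $s$ is a sequence of segments of stored trajectories, each traversed in either direction, with the first starting at $s$ and each later one starting where the previous one ends. By induction, after $m$ rounds the cell at $s$ depends only on rewards at states reachable by chains of at most $m$ segments.

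A shortest chain to the target uses distinct trajectories, since a repeated trajectory gives a shortcut. For a chain of $k$ segments, there are at most $(N(T+1)^2)^k$ choices of trajectories and endpoint times.

Fix one choice and reveal its trajectories in order. By stationarity, each is at the required state at the required time with probability at most $\max_sd(s)$. Given this, its segment follows the behavior chain or its reversal. Lemma 4 and Markov's inequality yield
$$\Pr(\text{the target is reachable with at most }m\text{ segments})\le e^{-\lambda\ell}\sum_{k=1}^m(c\,e^{\Lambda})^k.\tag{7}$$
This is at most $1/2$ whenever $m\le c_1\lambda\ell/\Lambda$, for a small absolute constant $c_1$. For our parameters, $w\le c\Lambda$ and
$$\lambda\ell\ge\frac{2^{g/2}D^{3/4}}{c\,w}\ge\frac{\min\{D,\sqrt\kappa D^{3/4}\}}{c\,\Lambda}.$$

Condition on the stored states and actions, the seed, and all signs except that of the target. If the target is unreachable, $\hat V(s)$ does not depend on the remaining sign. Its expected absolute error is then at least the coefficient bounded in Section C.2.

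Averaging over buffers and central states gives $\mathbb E\|\hat V-V^\pi\|_1\ge c_0$ for random signs. The same bound therefore holds for some fixed choice of signs. This proves part 1.

### C.5 Forward Algorithms

For $\kappa=4$ we have $g=0$. Then $d$ is uniform, and the actions of $\mu$ are i.i.d. and independent of the starting states. For large $D_0$, we also have $\ell\ge2W$. Chains must now traverse every segment forward in time.

A shortest forward chain may reuse a trajectory. However, the later segment must end before the earlier one begins, since otherwise there is a shortcut. Its segments therefore use disjoint sets of stored actions.

Fix a choice of $k\le m\le H$ segments with this property. Apply their actions in order, starting from $s$. This produces an ordinary $\mu$-walk. Let $X$ be its net change in $k_j$, and $Y$ its net vertical displacement. The walk is too short to wrap around the rows, so ending in the target requires $|X|>\ell$ and $|Y|<W$.

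For $a=1/6$, each move multiplies the conditional expectation of $e^{a(\pm X-Y)}$ by at most
$$\tfrac12\cosh a+\tfrac13e^{-a}+\tfrac16e^{a}=\cosh a-a\sinh a\le1.$$
The walk thus ends in the target with probability at most $2e^{-(\ell-W)/6}\le2e^{-\ell/12}$.

For the segments to form a chain, each distinct trajectory must be at the required state when it is first used. Actions are bijections. Given all stored actions, these events therefore have probability $1/|\mathcal S|$ each and are independent.

Each segment uses either a new trajectory or one of at most $H$ old ones. Summing over all choices, the probability that the target is reachable is at most
$$2e^{-\ell/12}\sum_{k=1}^m\Big(\big(N/|\mathcal S|+H\big)(T+1)^2\Big)^k.\tag{8}$$
This is at most $1/2$ for $m\le c_1\ell/\Lambda$. Since $\ell\ge D/4$, the argument at the end of Section C.4 proves part 2. ∎

**Remark.** A limited amount of global communication, as used for line searches, does not help. Suppose all cells receive $b\ge1$ bits computed arbitrarily from the whole problem. The proof allows $L$ to be any multiple of $\ell$ that is at least $4\ell$.

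Fix the message, the buffer and the seed, and clip the outputs to $[-1,1]$. Flipping one of the $JL/\ell$ signs changes $\|\hat V-V^\pi\|_1$ by at most $\mathrm{poly}(H,T)/L$. McDiarmid's inequality and a union bound over the $2^b$ messages show that the lower bounds persist, with half the error, once $L\ge b\cdot\mathrm{poly}(H,T)$.

## Appendix D: Proof of Theorem 3

**Part 1.** We first show that small skill forces small luck. On every transition,
$$\gamma V^\pi(s')=(V^\pi+A^\pi-r)+B^\pi,$$
and the two terms on the right are orthogonal. By stationarity,
$$\|B^\pi\|^2=\gamma^2\|V^\pi\|^2-\|V^\pi+A^\pi-r\|^2\le2\|V^\pi\|\,\|A^\pi-r\|\le4\alpha.$$
On the event of Lemma 2, it follows that $|\theta^\pi|^2\le2(1+n^2\alpha^2+4n\alpha)\le12$. Lemmas 2 and 3 then give $\sigma=\|S\delta\|\le80/m$ for $\delta=r-r_{\theta_m}$.

By (2) and Lemma 1,
$$V^\pi(s)-\hat V(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\delta(e_t)\,\Big|\,s_0=s\Big]=\varphi(s)+\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t(u+M)(e_t)\,\Big|\,s_0=s\Big].$$
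Averaging absolute values over $s\sim d$ and applying Cauchy–Schwarz, we obtain
$$\|V^\pi-\hat V\|_1\le\|\varphi\|+H\sqrt C\,\|u+M\|\le9H\sqrt{C/n}\;\sigma.$$
The claim follows from $n\ge1/(2\alpha)$.

**Part 2.** Use the environment and behavior policy of Section C.1 with
$$g=0,\qquad\omega=1,\qquad W=8\lceil1/\alpha\rceil,\qquad\ell=\lceil H\rceil,$$
and remove `stay`. Let $\pi$ always choose `right`. The uniform distribution is stationary for both policies, and $\mu(\texttt{right}|s)=1/4$. Hence $C=4$.

In strip $j$, we have $V^\pi=\psi(y)v_j(k_j)$, where $|v_j|\le1$ and neighboring values of $v_j$ differ by at most $2/H$. The function $\psi$ changes by $2/W$ per row and vanishes on one side of each strip boundary. Every move therefore changes $V^\pi$ by at most $\max\{2/H,2/W\}\le\alpha/4$. Since rewards do not depend on the action, $|A^\pi|\le\alpha$.

From a central state, $\pi$ reaches the target within $2\ell$ steps and stays there for $\ell$ steps. The coefficient of the target's sign is at least $\frac12\gamma^{2\ell}(1-\gamma^\ell)$, which is bounded below by an absolute constant.

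Bounds (7) and (8) concern only the behavior policy, so they still apply. Here $\lambda\ell\ge H\sqrt\alpha/c$ and $\ell\ge H\ge2W$. The argument at the end of Section C.4 gives both lower bounds. ∎

## Appendix E: The Importance Sampling Bound

For completeness, we verify the standard $O(D\log(2/\varepsilon))$ bound used in the corollary, for $N\ge\varepsilon^{-2}N_0$. If $\chi=1$, then $D=H$ and value iteration suffices, since with high probability every transition occurs in the buffer.

If $\chi<1$, take $n=\lfloor1/\chi^2\rfloor$. The product of $n$ importance ratios has mean one and second moment at most $(1+\chi^2)^n\le e$. Also, $1-\gamma^n\ge1/(4D)$.

With high probability, the trajectories starting at each state can be split into $c\log(2|E|/\beta)$ groups of size $cD^2/\varepsilon^2$. In each group, form the self-normalized importance-weighted average of $\sum_{t<n}\gamma^tr_t+\gamma^nV(s_n)$, taking zero if all weights vanish. Let $(\mathcal TV)(s)$ be the median over the groups.

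The map $\mathcal T$ is a $\gamma^n$-contraction in supremum norm, and applying it takes one round. By Chebyshev's inequality, at $V=V^\pi$ each group errs by at most $\varepsilon/(8D)$ with probability at least $3/4$. Hoeffding's inequality and a union bound over states give $\|\mathcal TV^\pi-V^\pi\|_\infty\le\varepsilon/(8D)$, with overall probability at least $1-\beta$. On this event,
$$\|\mathcal T^m0-V^\pi\|_\infty\le e^{-m/(4D)}+\varepsilon/2.$$
This is at most $\varepsilon$ once $m\ge4D\log(2/\varepsilon)$. ∎
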